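# A short derivation of the free mutual information of two traceless involutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardhan and Wang expressed the free mutual information (FMI) of two traceless Hermitian involutions $A(t)$ and $B$ in large dimension $d$ as a Coulomb gas energy of the spectrum of $A(t)B$. Their formula assumes suitably chosen regulators and eigenvalue spacings that are not too small. They also expanded this energy in higher-point out-of-time-ordered correlators (OTOCs). We give a short proof of both results under the same hypotheses, with an explicit error bound at finite $d$. The main observation is that the logarithm of the Haar density is controlled by a damped sum of squared OTOCs, and that this sum is nearly constant on the set whose volume defines the FMI. We therefore never recover eigenvalues from moments, evaluate a normalization constant, or subtract divergent quantities. The lower bound on the FMI by the damped sum holds even for degenerate spectra.

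## 1 Introduction and summary of results

Chaotic dynamics erases the relations between an observable and its past. One way to measure what survives is to ask how rare it is for a random operator to have the same correlations with a reference operator $B$ as the evolved operator $A(t)$ has. Vardhan and Wang [1] turned this question into a quantity $I_{\rm free}(A(t):B)$, the free mutual information. It is a finite-dimensional version of the microstate entropies of free probability [2, 3], and it depends on a tolerance $\delta$ and on the number $N$ of correlators to be matched.

Suppose that $A$ and $B$ are traceless Hermitian involutions on $\mathbb C^d$. The eigenvalues of $A(t)B$ then form $d/2$ pairs $e^{\pm i\theta_j}$. Put $x_j=\cos\theta_j$ and $\Delta_{\min}=\min_{i\ne j}|x_i-x_j|$, and define

$$
\mathcal C=-\frac4{d^2}\sum_{i\ne j}\log|x_i-x_j|-\log2,\qquad {\rm OTOC}_n=\frac1d{\rm Tr}[(A(t)B)^n]. \tag{1.1}
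$$

The main theorem of [1], Theorem 3.1 there, concerns the regime

$$
\delta=\Theta(e^{-d^\alpha}),\qquad N=C/\delta,\qquad \Delta_{\min}=\exp(-d^{o(1)}), \tag{1.2}
$$

with fixed $0<\alpha<1$ and $C>9\pi$. It states that $I_{\rm free}=\mathcal C+O(d^{-z})$ for some $z>0$, and its proof gives $z=1-\alpha$. Theorems 4.1 and 4.2 of [1] then expand $\mathcal C$ and its ensemble version in OTOCs.

In this paper we reprove all three theorems. We obtain the first in the stronger form

$$
|I_{\rm free}-\mathcal C|\le\frac{12\log N}{d}+\frac{20\sqrt\delta}{\Delta_{\min}}, \tag{1.3}
$$

valid for every even $d\ge4$ whenever $0<\delta\le1/16$, $N\ge1/\delta$ and $\Delta_{\min}\ge\sqrt\delta$. The proof compares both $I_{\rm free}$ and $\mathcal C$ with the damped sum

$$
F=\sum_{n\ge1}\frac{2r^n}{n}\,{\rm OTOC}_n^2,\qquad r=1-\sqrt\delta .
$$

Three parts of the derivation in [1] become unnecessary:

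1. *Recovering the spectrum from its moments.* To bound the volume from above, [1] confines the eigenvalues to a small box, using an imported theorem on Chebyshev moment matching. We bound the density by a function of the OTOCs themselves, so we never need to locate the eigenvalues.
2. *Evaluating the normalization.* In [1], the constant $-\log2$ comes from an exact Selberg-type product, followed by Stirling and Glaisher asymptotics. We need only $F\ge0$ and Jensen's inequality.
3. *Cancelling divergences.* The OTOC expansion is derived in [1] from resolvents, as the sum of two separately divergent terms, a step its authors describe as formal. We remove the diagonal terms from each Fourier mode before summing over modes.

The tools we use have a long history. Bounding a Coulomb gas probability by the infimum of a regularized energy is the method of Ben Arous and Guionnet [4]. The closest precedent is the large deviation principle of Hiai and Petz for two random projections [5]. They truncate the logarithm, use the Selberg integral, and send the dimension to infinity at fixed tolerance, so their result does not cover (1.2). The Chebyshev expansion of the logarithm is known as Haagerup's lemma, and the damped kernel appears in its proof in [6, Lemma 3.1]. The Jensen bound on a partition function is standard; see for instance [8]. From [1] we keep two ingredients, and prove both: the eigenvalue density, which is due in this setting to Collins [7], and the use of a small box to bound the volume from below. Our contribution is to regularize with the damped kernel at the scale $\sqrt\delta$, where the defining constraints of the FMI control it directly.

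Sec. 2 recalls the definition of the FMI and rewrites it in terms of eigenvalues. Sec. 3 proves (1.3), and Sec. 4 proves the OTOC formulas. Sec. 5 mentions what remains open. Appendix A derives the eigenvalue density from two textbook facts, which are our only inputs from random matrix theory.

## 2 Free mutual information

Throughout, $d=2m\ge4$, the operators $A$ and $B$ are traceless Hermitian involutions on $\mathbb C^d$, and $A(t)$ is any unitary conjugate of $A$. Let $\tilde A=UAU^\dagger$ with $U$ Haar-random. The volume fraction $f$ of [1] is the probability that every word $\tilde A^{p_1}B^{q_1}\cdots\tilde A^{p_k}B^{q_k}$ with $k\le N$ has a normalized trace that differs by less than $\delta$ from that of the same word in $A(t)$ and $B$. The FMI is

$$
I_{\rm free}=-\frac1{m^2}\log f. \tag{2.1}
$$

Put $W=\tilde AB$, so that $BWB=W^{-1}$. After cancelling squares, every word is alternating. An alternating word of odd length is conjugate to $\tilde A$ or $B$, so it is traceless. One of length $2n$ equals $W^{\pm n}$ and has trace ${\rm Tr}\,W^n$. Thus the constraints concern exactly the traces ${\rm Tr}\,W^n$ with $1\le n\le N$.

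Choose a basis with $B={\rm diag}(\mathbf 1_m,-\mathbf 1_m)$, and call the diagonal blocks of $\tilde A$ in this basis $M$ and $-M'$. Then $\frac12(W+W^{-1})={\rm diag}(M,M')$. In terms of the Chebyshev polynomials $T_n(\cos\theta)=\cos n\theta$, it follows that

$$
\tfrac12(W^n+W^{-n})={\rm diag}\big(T_n(M),T_n(M')\big).
$$

Since ${\rm Tr}[BW^{\pm n}]=0$, we have ${\rm Tr}\,T_n(M)={\rm Tr}\,T_n(M')$ for all $n$. So $M$ and $M'$ have the same eigenvalues $y=(y_1,\dots,y_m)\in[-1,1]^m$. These are the real parts of the eigenvalues of $W$, one for each conjugate pair, and

$$
\frac1d{\rm Tr}\,W^n=c_n(y)\equiv\frac1m\sum_{j=1}^mT_n(y_j),\qquad |c_n(y)|\le1 .
$$

The same construction applied to $A(t)$ gives the vector $x$ of the introduction, with $c_n(x)={\rm OTOC}_n$. Hence $f$ is the probability that $y$ lies in the permutation-invariant set

$$
\Omega=\big\{y\in[-1,1]^m:\ |c_n(y)-c_n(x)|<\delta\ \text{ for }1\le n\le N\big\}. \tag{2.2}
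$$

## 3 An explicit formula for the free mutual information

In this section we compare the Coulomb energy with the damped OTOC sum (Sec. 3.1), and use the comparison to estimate $f$ (Sec. 3.2). We assume throughout that

$$
0<\delta\le1/16,\qquad N\ge1/\delta . \tag{3.1}
$$

### 3.1 A damped OTOC sum

For $y\in[-1,1]^m$, define the energy and the minimum spacing by

$$
E(y)=-\frac1{m^2}\sum_{i\ne j}\log|2y_i-2y_j|,\qquad \Delta(y)=\min_{i\ne j}|y_i-y_j| .
$$

The sum has $m(m-1)$ terms, so

$$
E(x)=\mathcal C+\frac{\log2}{m}. \tag{3.2}
$$

**Lemma 3.1.** *The volume fraction is*

$$
f=\frac1Z\int_\Omega e^{-m^2E(y)}\,dy,\qquad Z=\int_{[-1,1]^m}e^{-m^2E(y)}\,dy .
$$

This classical fact is proved in Appendix A.

For $u=\cos\theta$, $v=\cos\phi$ and $0<r\le1$, introduce the kernel

$$
g_r(u,v)=|1-re^{i(\theta+\phi)}|\,|1-re^{i(\theta-\phi)}|,\qquad\text{so that}\quad g_1(u,v)=|2u-2v|. \tag{3.3}
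$$

The series $-\log(1-w)=\sum_{n\ge1}w^n/n$ converges for $|w|\le1$, $w\ne1$. Applying it to both factors gives

$$
-\log g_r(u,v)=\sum_{n\ge1}\frac{2r^n}{n}\,T_n(u)T_n(v), \tag{3.4}
$$

where both sides are $+\infty$ if $r=1$ and $u=v$.

For the rest of Sec. 3, fix

$$
\eta=\sqrt\delta\le\tfrac14,\qquad r=1-\eta,\qquad a=2\eta+\frac1m\log\frac1\delta .
$$

Summing (3.4) over all pairs $(i,j)$, including $i=j$, gives two expressions for the damped sum:

$$
F(y)\equiv\sum_{n\ge1}\frac{2r^n}{n}\,c_n(y)^2=-\frac1{m^2}\sum_{i,j}\log g_r(y_i,y_j). \tag{3.5}
$$

The first shows that $F$ barely varies on $\Omega$, and the second relates $F$ to $E$.

**Lemma 3.2.** *Let $y\in[-1,1]^m$.*

*(i) If $y\in\Omega$, then $|F(y)-F(x)|\le4\eta$.*

*(ii) In all cases, $E(y)\ge F(y)-a$.*

*(iii) If $\Delta(y)>0$, then $E(y)\le F(y)+2\eta/\Delta(y)$.*

*Proof.* (i) The quantity $\frac2n|c_n(y)^2-c_n(x)^2|$ is at most $4\delta$ for $n\le N$, by (2.2). It is at most $2/N\le2\delta$ for $n>N$. Since $\sum_{n\ge1}r^n\le1/\eta$, we get $|F(y)-F(x)|\le4\delta/\eta=4\eta$.

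(ii) For $|w|=1$ we have

$$
|1-rw|^2=(1-r)^2+r|1-w|^2. \tag{3.6}
$$

Hence $g_r\ge rg_1$ and $g_r\ge\eta^2=\delta$. In (3.5), use the first bound for $i\ne j$ and the second for $i=j$. This gives $F\le E-\log r+\frac1m\log\frac1\delta$, and $-\log r\le2\eta$.

(iii) Each factor in (3.3) is at most $2$, and differs from its value at $r=1$ by at most $\eta$. Hence $g_r\le g_1+4\eta$. For $i=j$ this gives $\log g_r(y_i,y_i)\le\log4\eta\le0$. For $i\ne j$ it gives $\log g_r(y_i,y_j)\le\log|2y_i-2y_j|+2\eta/\Delta(y)$. Insert these bounds in (3.5). ∎

A rough estimate of the normalization will be enough.

**Lemma 3.3.** $\ 1\le Z\le2^me^{m^2a}$.

*Proof.* Since $F\ge0$, Lemma 3.2(ii) gives $E\ge-a$, and the upper bound follows. For the lower bound, substitute $y_j=\cos\phi_j$. With independent uniform angles $\phi_j\in[0,2\pi]$, (3.3) gives

$$
Z=\Big(\frac\pi2\Big)^m\,\mathbb E\Big[\prod_j|1-e^{2i\phi_j}|\ \prod_{j\ne k}|1-e^{i(\phi_j+\phi_k)}|\,|1-e^{i(\phi_j-\phi_k)}|\Big].
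$$

Every factor has the form $|1-w|$ with $w$ uniform on the unit circle, and $\mathbb E\log|1-w|=0$. By Jensen's inequality, the expectation is at least $1$. ∎

### 3.2 The Coulomb gas formula

We first bound $f$ from above. By Lemma 3.2(i) and (ii), $E\ge F(x)-4\eta-a$ everywhere on $\Omega$. The volume of $\Omega$ is at most $2^m$, that of the whole cube, and $Z\ge1$. Lemma 3.1 therefore gives

$$
I_{\rm free}\ge F(x)-4\eta-a-\frac{\log2}{m}. \tag{3.7}
$$

No assumption on the spacings of $x$ has been used so far.

To bound $f$ from below, assume $\Delta_{\min}\ge\eta$ and consider the box

$$
\mathcal B=\{y\in[-1,1]^m:\ |y_j-x_j|<\delta/N^2\text{ for all }j\}.
$$

Its volume is at least $(\delta/N^2)^m$. It lies in $\Omega$, because $|T_n'(\cos\theta)|=n|\sin n\theta/\sin\theta|\le n^2$. Since $2\delta\le\eta/2$, every $y\in\mathcal B$ has $\Delta(y)\ge\Delta_{\min}/2$. By Lemma 3.2(i) and (iii), we then have $E\le F(x)+4\eta+4\eta/\Delta_{\min}$ on $\mathcal B$. Integrating over $\mathcal B$ and using the upper bound on $Z$, we find

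$$
I_{\rm free}\le F(x)+4\eta+\frac{4\eta}{\Delta_{\min}}+a+\frac1m\log\frac{2N^2}{\delta}. \tag{3.8}
$$

Finally, Lemma 3.2 at $y=x$ gives $E(x)-2\eta/\Delta_{\min}\le F(x)\le E(x)+a$. Together with (3.2) and the value of $a$, this turns (3.7) and (3.8) into

$$
-6\eta-\frac{2\eta}{\Delta_{\min}}-\frac1m\log\frac1\delta\ \le\ I_{\rm free}-\mathcal C\ \le\ 8\eta+\frac{4\eta}{\Delta_{\min}}+\frac1m\log\frac{4N^2}{\delta^3}.
$$

Since $\Delta_{\min}\le2$ and $4N^2/\delta^3\le N^6$, this implies (1.3).

In the regime (1.2) we have $\log N=d^\alpha+O(1)$. For large $d$ we also have (3.1) and $\Delta_{\min}\ge e^{-d^\alpha/4}\ge\sqrt\delta$, so that $\sqrt\delta/\Delta_{\min}=O(e^{-d^\alpha/4})$. We have proved the following.

**Theorem 3.1.** *Let $A$ and $B$ be traceless Hermitian involutions in even dimension $d\ge4$, and let $A(t)$ be unitarily conjugate to $A$. If $0<\delta\le1/16$, $N\ge1/\delta$ and $\Delta_{\min}\ge\sqrt\delta$, then*

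$$
\Big|I_{\rm free}+\frac4{d^2}\sum_{i\ne j}\log|x_i-x_j|+\log2\Big|\le\frac{12\log N}{d}+\frac{20\sqrt\delta}{\Delta_{\min}} .
$$

*In particular, $I_{\rm free}=\mathcal C+O(d^{\alpha-1})$ in the regime (1.2).*

The last assertion is Theorem 3.1 of [1]. The explicit bound also covers two regimes outside (1.2):

1. If $\Delta_{\min}\ge d^{-p}$ for a fixed $p>0$, polynomial regulators suffice. The choice $N=1/\delta=d^{2p+2}$ gives an error $O(\log d/d)$.
2. If only $\Delta_{\min}=e^{-o(d)}$, the choice $N=1/\delta=(2d/\Delta_{\min})^2$ still gives an error $o(1)$.

## 4 Free mutual information and OTOCs

We now expand $\mathcal C$ in undamped OTOCs, with $A(t)$ and $B$ as in Sec. 2. We set $\mathcal C=+\infty$ when two of the $x_j$ coincide.

**Theorem 4.1.** *As an identity in $(-\infty,+\infty]$,*

$$
\mathcal C=\sum_{n\ge1}\frac2n\Big({\rm OTOC}_n^2-\frac1d-\frac{{\rm OTOC}_{2n}}{d}\Big)-\frac{2\log2}{d}. \tag{4.1}
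$$

*If $\Delta_{\min}>0$, then for every integer $K\ge1$,*

$$
\Big|\mathcal C-\sum_{n=1}^K\frac2n{\rm OTOC}_n^2\Big|\le\frac4{K\Delta_{\min}}+\frac{6+4\log K}{d}. \tag{4.2}
$$

Theorem 4.1 of [1] is (4.1) with the ${\rm OTOC}_{2n}$ terms written as a separate series. Since ${\rm OTOC}_{2n}=\frac1m\sum_j\cos2n\theta_j$, that series converges exactly when no $x_j$ equals $\pm1$, and the two forms then agree. Otherwise the terms must be kept together, as in (4.1).

**Remark 4.1.** Take $K=\lfloor N\rfloor$ in (4.2) and apply Theorem 3.1. In the regime (1.2), this gives

$$
I_{\rm free}=\sum_{1\le n\le N}\frac2n{\rm OTOC}_n^2+O(d^{\alpha-1}).
$$

The sum runs over precisely the OTOCs that enter the definition of the FMI. We make no claim about the $d$-independent cutoff suggested in Remark 4.1 of [1].

When $A(t)$ is drawn from an ensemble, let $\bar\rho$ be the ensemble average of the empirical measure of $x_1,\dots,x_m$. The averaged OTOCs are $\overline{{\rm OTOC}_n}=\int T_n\,d\bar\rho$.

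**Theorem 4.2.** *For any ensemble, as an identity in $[0,+\infty]$,*

$$
-\iint\log|u-v|\,d\bar\rho(u)\,d\bar\rho(v)-\log2=\sum_{n\ge1}\frac2n\,\overline{{\rm OTOC}_n}^{\,2}. \tag{4.3}
$$

This is Theorem 4.2 of [1]. It is also a restatement of Haagerup's formula [6, Lemma 3.1(d)], and we include a proof only for completeness.

### 4.1 Derivation of the OTOC sum formula

Since $T_n^2=(1+T_{2n})/2$, we have for each $n$

$$
\frac1{m^2}\sum_{i\ne j}T_n(x_i)T_n(x_j)={\rm OTOC}_n^2-\frac{1+{\rm OTOC}_{2n}}{d}.
$$

Multiply by $2/n$ and sum over $n$. By (3.4) at $r=1$, the left side becomes $E(x)$. With (3.2), this proves (4.1).

For (4.2), summation by parts gives $|\sum_{n>K}w^n/n|\le2/(K|1-w|)$ when $|w|=1$ and $w\ne1$. For $j\ne k$, the numbers $w=e^{i(\theta_j\pm\theta_k)}$ satisfy $|1-w|\ge|x_j-x_k|\ge\Delta_{\min}$. So the terms $n>K$ of (4.1) add up to at most $4/(K\Delta_{\min})$ in absolute value. The remaining corrections are at most $\frac1d\big(2\log2+\sum_{n\le K}\frac4n\big)\le(6+4\log K)/d$. ∎

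### 4.2 Ensemble averages

For $r<1$, the series (3.4) converges uniformly and can be integrated term by term:

$$
-\iint\log\frac{g_r(u,v)}{r}\,d\bar\rho(u)\,d\bar\rho(v)=\log r+\sum_{n\ge1}\frac{2r^n}{n}\,\overline{{\rm OTOC}_n}^{\,2}.
$$

The identity (3.6) holds for every $r$. It shows that $g_r/r$, which is at most $8$ for $r\ge\frac12$, decreases to $|2u-2v|$ as $r\uparrow1$. Monotone convergence, applied to the integral and to the series, gives (4.3). ∎

### 4.3 Physical implications

The bound (3.7) requires only (3.1), so it applies to every spectrum. We note two consequences.

1. Any finite set of measured OTOCs bounds the FMI from below, with no knowledge of the spacings. Inserting $r^n\ge1-n\eta$ in (3.7) gives, for every $K\ge1$,

$$
I_{\rm free}\ge\sum_{n=1}^K\frac2n{\rm OTOC}_n^2-(2K+6)\sqrt\delta-\frac2d\log\frac2\delta .
$$

2. Suppose $(A(t)B)^4=\mathbf 1$. This holds for commuting operators and for the Clifford and PFC examples of [1], where the FMI is set to infinity by convention. Keeping only the terms $n=4k$ gives $F(x)\ge-\frac12\log(1-r^4)\ge-\frac12\log4\eta$. Then (3.7) implies

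$$
I_{\rm free}\ge\Big(\frac14-\frac2d\Big)\log\frac1\delta-3 .
$$

   With $\delta$ and $N$ as in (1.2), the FMI therefore grows at least as a constant times $d^\alpha$, which justifies the convention in these cases.

## 5 Discussion and outlook

The FMI is defined by constraints on OTOCs, and the Haar density is bounded by a function of the same OTOCs. Passing directly from one to the other gives the Coulomb gas formula from elementary estimates on $|1-rw|$. Two questions lie beyond this argument.

- **Degenerate spectra.** The bound (3.7) survives degeneracies, but we have not found a matching upper bound in that case.
- **General operators and finite temperature.** Sec. 2 uses both the involution property and the cyclicity of the trace. Without them, the constraints no longer reduce to the moments of a single matrix.

## Appendix A: Proof of Lemma 3.1

We use the Wishart representation of a random projection, as in [7]. It rests on two standard facts about Lebesgue measure on $m\times m$ Hermitian matrices.

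(a) *Square complex Wishart law* [9]. If $G$ is an $m\times m$ matrix of independent standard complex Gaussians, then $S=GG^\dagger$ has density proportional to $e^{-{\rm Tr}\,S}$ on the positive definite matrices.

(b) *Weyl's integration formula* [10, Sec. 4.1]. If $h$ is a nonnegative symmetric measurable function of the eigenvalues of $M$, then $\int h\,dM=\kappa_m\int_{\mathbb R^m}h(y)\prod_{i\ne j}|y_i-y_j|\,dy$, where $\kappa_m>0$ depends only on $m$.

Since $A$ and $B$ are unitarily equivalent, we may take $\tilde A=UBU^\dagger$. Its upper left block is $M=VBV^\dagger$, where $V$ consists of the first $m$ rows of $U$.

Let $G_1,G_2$ be independent matrices as in (a), and put $S_i=G_iG_i^\dagger$, $S=S_1+S_2$ and $D=S_1-S_2$. The $m\times d$ matrix $S^{-1/2}(G_1\ \,G_2)$ has orthonormal rows, and its law is invariant under right multiplication by $\mathbf U(d)$. This group acts transitively on such matrices, so the law is that of $V$. Hence $M$ is distributed as $S^{-1/2}DS^{-1/2}$.

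By (a), the pair $(S,D)$ has density proportional to $e^{-{\rm Tr}\,S}$ on the set $-S<D<S$. Given $S$, the matrix $D$ is thus uniform on this set. Its linear image $S^{-1/2}DS^{-1/2}$ is then uniform on $\{-\mathbf 1<M<\mathbf 1\}$, whatever the value of $S$.

By (b), the unordered eigenvalues of $M$ have density proportional to $\prod_{i\ne j}|y_i-y_j|$ on $[-1,1]^m$. This product is a constant multiple of $e^{-m^2E(y)}$. ∎
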